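# Nonparametric Bayesian estimation of multivariate mixtures of uniform densities: the optimal Hellinger exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixtures of uniform densities on rectangles with a corner at the origin extend nonincreasing densities to dimension $d\ge 2$. We show that Dirichlet process and finite mixture posteriors in this model concentrate at the Hellinger rate $n^{-d/(4d-2)}$, up to logarithmic factors, and that the maximum likelihood estimator attains the same rate. The true mixture needs only a finite moment of some positive and some negative order, and the base measure a density bounded below polynomially. No estimator has a better exponent, even for bounded densities on the unit cube. Hence the conjecture of Pavlides and Wellner, that the maximum likelihood estimator has Hellinger rate $n^{-1/3}$ up to logarithms at bounded compactly supported mixtures, is true for $d=2$ and false for every $d\ge3$. We also determine, up to logarithms, how the optimal rate on the cube depends on a lower bound for the density, and show that the posterior adapts to this bound.

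**Keywords:** Nonparametric Bayesian inference, concentration rate, bracketing entropy, monotone density, scale mixture of uniforms, minimax lower bound.

## 1 Introduction

This paper is about the accuracy with which a mixture of uniform densities can be estimated in several dimensions. For $\theta\in(0,\infty)^d$ write $|\theta|=\theta_1\cdots\theta_d$, and read inequalities between vectors coordinatewise. We consider the class $\mathcal F$ of densities

$$f_P(x)=\int\frac{\mathbb 1\{x\le\theta\}}{|\theta|}\,dP(\theta),\qquad x\in(0,\infty)^d, \tag{1.1}$$

where $P$ is a probability on $(0,\infty)^d$. The observations $X^n=(X_1,\dots,X_n)$ are independent with density $f_0\in\mathcal F$. The loss is the Hellinger distance, given by $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

When $d=1$, $\mathcal F$ is the class of nonincreasing densities. Khazaei, Rousseau and Balabdaoui [9] proved posterior consistency there for Dirichlet process and finite mixture priors, although the latter may lack the Kullback-Leibler property. Salomond [14] then obtained the rate $n^{-1/3}$, up to logarithms. In higher dimensions, the larger class of coordinatewise nonincreasing densities has the slow $L_1$ rate $n^{-1/(d+2)}$; see Biau and Devroye [4], and Wang and Ghosal [18] for a Bayesian treatment.

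The class (1.1) was expected to escape this dependence on $d$. Pavlides and Wellner [11] proved existence and consistency of the maximum likelihood estimator $\hat f_n$. They conjectured that, for bounded $f_0$ with compact support,

$$h(\hat f_n,f_0)=O_P\big(n^{-1/3}(\log n)^{\gamma}\big), \tag{1.2}$$

with $\gamma$ depending only on $d$; see also Gao and Wellner [7, Section 5.3]. The $L_2$ entropy of $d$-variate distribution functions is indeed of order $1/\epsilon$, up to logarithms (Blei, Gao and Li [5]). The closest work to ours is that of Kim, Kur and Guntuboyina [10], who proved (1.2) under an additional lower bound assumption on $f_0$.

We use the multivariate versions of the two priors of [9]. Let $c,C,\tau$ be positive constants, and let $H$ be a probability on $(0,\infty)^d$ with a density at least $c\prod_j\min(\theta_j,1/\theta_j)^\tau$. Throughout, the prior $\Pi$ is one of the following.

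- **Dirichlet process priors:** $P\sim \mathrm{DP}(H,\alpha)$, with $\alpha>0$ fixed.
- **Finite mixtures:** $P=\sum_{j=1}^Kw_j\delta_{\theta_j}$, where $ce^{-Ck\log k}\le\Pr(K=k)\le Ce^{-ck}$ for $k\ge1$. Given $K=k$, the $\theta_j$ are i.i.d. from $H$. The weights are independent of them, with density at least $(c/k)^k(w_1\cdots w_k)^\tau$ on the simplex. A geometric $K$ with symmetric Dirichlet weights is an example.

We prove that, up to logarithmic factors, the optimal rate for $d\ge2$ is

$$r_n=n^{-d/(4d-2)} .$$

The exponent equals $1/3$ for $d=2$ and $3/10$ for $d=3$, and it decreases to $1/4$. Both posteriors and $\hat f_n$ attain this rate under a weak moment condition (Theorem 2.3). Conversely, for every sequence of estimators there is a fixed bounded $f_0$ on the unit cube at which the exponent is no better (Theorem 3.1). This settles (1.2).

The loss comes from the region where $f_0$ is close to zero. Suppose that $P$ is spread over a slab of thickness $t$ along the hyperplane $\theta_1+\dots+\theta_d=1$. The slab contains about $t^{1-d}$ cubes of side $t$, on each of which the density can be altered separately. Each cube has probability about $t^{2d-1}$. If $t^{2d-1}\approx1/n$, many of them hold no observation, and their total probability is of order $t^d\approx r_n^2$. Our main construction, Lemma 2.3, shows that no mixing distribution is substantially worse.

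Section 2 relates the posterior rate to approximation by finite mixtures, and then treats densities on $[0,1]^d$ and on $(0,\infty)^d$. Section 3 contains the lower bounds and an explicit family of examples. We do not optimize the powers of $\log n$. The upper bounds also hold in $L_1$, since $\|f-g\|_1\le2h(f,g)$, but the optimality statements concern only the Hellinger distance.

## 2 Asymptotic behaviour of the posterior distribution

From now on $d\ge2$ and $L=\log n$. For $a,W>0$, let $\mathcal F(a,W)$ be the set of $f\in\mathcal F$ such that

$$\int\sum_{j=1}^d(x_j^a+x_j^{-a})f(x)\,dx\le W. \tag{2.1}$$

A bounded, compactly supported density satisfies (2.1) with $a=1/2$.

Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $d$, on the prior and on fixed parameters such as $a$ and $W$. The letter $\gamma$ denotes an exponent that depends only on $d$ and may change between occurrences. We write $\mathbb P_0,\mathbb E_0$ for probability and expectation under $f_0$, and $F,F_0$ for the measures with densities $f,f_0$. The posterior is

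$$\Pi(A\mid X^n)=D_n^{-1}\int_AR_n(f)\,d\Pi(f),\qquad R_n(f)=\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)},\qquad D_n=\int R_n\,d\Pi .$$

### 2.1 Remarks on truncation and on the likelihood

If $f_0$ has unbounded support, its Kullback-Leibler divergence from every finite mixture is infinite. Following the idea of [9], we work on a set that contains the sample with high probability:

$$B=[2^{-J},2^J)^d,\qquad J=\lceil(2/a)\log_2n\rceil .$$

By (2.1), $F_0(B^c)\le Wn^{-2}$. Every $f\in\mathcal F$ satisfies $f(x)\le1/|x|$, so $f\le2^{Jd}$ on $B$.

Collapse $B^c$ to a single point. Let $\bar f$ be the resulting density, equal to $f$ on $B$ and to $F(B^c)$ at that point. Since $u+v\le2(\sqrt u-\sqrt v)^2+3v$,

$$h^2(f,f_0)\le2h^2(\bar f,\bar f_0)+3Wn^{-2}. \tag{2.2}$$

For $\mathcal G\subset\mathcal F$, let $N(u,\mathcal G)$ be the least number of brackets of Hellinger width at most $u$ that cover $\{\bar f:f\in\mathcal G\}$. Theorem 1 of Wong and Shen [19] provides universal constants $c_1,\dots,c_4>0$ with the following property. If

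$$\int_{\epsilon^2/2^8}^{\sqrt2\epsilon}\sqrt{\log N(u/c_3,\mathcal G)}\,du\le c_4\sqrt n\,\epsilon^2, \tag{2.3}$$

then, outside an event of probability at most $4e^{-c_2n\epsilon^2}$, the likelihood ratio of the collapsed sample is at most $e^{-c_1n\epsilon^2}$ for all $f\in\mathcal G$ with $h(\bar f,\bar f_0)\ge\epsilon$.

Collapsing does not change the likelihood when all observations lie in $B$. By (2.2), if (2.3) holds, $\epsilon\ge n^{-1/2}$ and $n$ is large, then

$$\mathbb P_0\Big(\sup_{f\in\mathcal G,\ h(f,f_0)\ge2\epsilon}R_n(f)>e^{-c_1n\epsilon^2}\Big)\le4e^{-c_2n\epsilon^2}+W/n. \tag{2.4}$$

Finite mixtures are easy to bracket. On $B$, a mixture with $k\le n^5$ atoms and total weight at most one has the form $\sum_{l\le k}v_l\mathbb 1\{x\le\theta_l\}$, with $0\le v_l\le2^{Jd}$ and $\theta_l\in[0,2^J]^d$. Round all these parameters down and up to a grid of mesh $n^{-C}$, with $C$ large. This places the mixture in one of at most $e^{C'kL}$ brackets $[g_-,g_+]$ with

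$$\int_B(g_+-g_-)\le n^{-8}. \tag{2.5}$$

Bracketing $F(B^c)$ to within $n^{-8}$ adds only $O(L)$ to the entropy.

### 2.2 Rates from approximation by finite mixtures

Set

$$A_k(f_0)=\inf\{h(f_0,f_P):P\text{ has at most }k\text{ atoms}\},\qquad T_n=\min_{k\ge1}\{nA_k(f_0)^2+k\}.$$

Note that $1\le T_n\le2n+1$. The following lemma is proved in Appendix A.

**Lemma 2.1.** *Uniformly over $f_0\in\mathcal F(a,W)$, $\ \mathbb P_0(D_n\ge e^{-2L^2T_n})\to1$.*

The numbers $A_k$ control the posterior from both sides. The argument combines the likelihood ratio method of Shen and Wasserman [16] with a stick-breaking sieve, as in [15].

**Theorem 2.1.** *Let $k_n=\lceil L^3T_n\rceil$. Uniformly over $f_0\in\mathcal F(a,W)$,*

$$\mathbb E_0\,\Pi\Big(A_{k_n}(f_0)-n^{-1}\le h(f,f_0)\le L\sqrt{k_n/n}\ \Big|\ X^n\Big)\to1 .$$

**Proof of Theorem 2.1:**

Choose a constant $D\ge8$ with $n^{-D}4^{Jd}\le n^{-8}$ for $n\ge2$. Let $\mathcal G_n$ consist of the $f_P$ for which $P$ gives mass at least $1-n^{-D}$ to some set of $k_n$ points.

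Under the Dirichlet process, the mass left after $k$ sticks is $e^{-\Gamma_k/\alpha}$, where $\Gamma_k$ is Gamma$(k,1)$. It exceeds $n^{-D}$ with probability at most $(\alpha DL)^k/k!$. As $k_n\ge L^3$, both priors satisfy $\Pi(\mathcal G_n^c)\lesssim e^{-ck_n}$. Fubini's theorem and Lemma 2.1 give

$$\mathbb E_0\Pi(\mathcal G_n^c\mid X^n)\le o(1)+Ce^{2L^2T_n-ck_n}\to0 .$$

Every member of $\mathcal G_n$ is within Hellinger distance $1/n$ of a mixture with at most $k_n$ atoms. This proves the lower inequality.

On $B$, the remaining mass of $P$ contributes at most the constant $n^{-D}2^{Jd}$ to $f_P$. The integral of this constant over $B$ is at most $n^{-8}$. Hence (2.5) gives $\log N(n^{-2},\mathcal G_n)\lesssim k_nL$, and (2.3) holds for $\epsilon=\frac12L\sqrt{k_n/n}$ and large $n$. By (2.4) and Lemma 2.1, with probability tending to one the posterior mass of $\{f\in\mathcal G_n:h(f,f_0)\ge2\epsilon\}$ is at most $\exp(2L^2T_n-c_1L^2k_n/4)$, which tends to zero. $\square$

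### 2.3 Application to mixtures of uniform densities

For a measure $\nu$, write $S_\nu(x)=\nu\{\theta:\theta\ge x\}$. Thus $f_P=S_\nu$ with $d\nu=dP/|\theta|$. We shall use the elementary bound

$$(\sqrt u-\sqrt v)^2\le\min(e,e^2/v)\qquad\text{if }u,v\ge0\text{ and }|u-v|\le e, \tag{2.6}$$

where the minimum is read as $e$ when $v=0$.

Approximating mixtures will be obtained by matching finitely many integrals, as Ghosal and van der Vaart [8] did for normal mixtures. The tool is Richter's theorem [12]: if $\varphi_1,\dots,\varphi_N$ are $P$-integrable and $P(E)=1$, then some probability with at most $N+1$ atoms, all in $E$, gives each $\varphi_j$ the same integral as $P$ does.

#### 2.3.1 Construction of the approximation

A *rectangle* is a product of intervals of any type, possibly unbounded. The first lemma is the range tree decomposition of Bentley [3]. Sharper uniform approximations by discrete measures are known [1]. We need a version given by linear constraints, so that many instances can be imposed at once.

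**Lemma 2.2.** *Let $\nu$ be a measure on $\mathbb R^d$ of mass at most $u$, and let $r\ge0$ be an integer. There is a family of at most $2^r(r+1)^d$ rectangles such that every nonnegative measure $\nu'$ that gives each of them the same mass as $\nu$ satisfies*

$$\|S_{\nu'}-S_\nu\|_\infty\le u\,2^{-r}(r+1)^{d-1}.$$

**Proof of Lemma 2.2:**

We use induction on $r$ and on the dimension, which in this proof may also be $0$ or $1$. Keep $\eta=u2^{-r}$ fixed. Let $N_{d,r}$ and $E_{d,r}$ bound the number of rectangles and the error for measures of mass at most $2^r\eta$. If $r=0$ or $d=0$, we match the total mass. This gives $N_{d,0}=N_{0,r}=1$, $E_{d,0}\le\eta$ and $E_{0,r}=0$.

Otherwise let $z$ be a median of the first coordinate. Apply the case $(d,r-1)$ to the restrictions of $\nu$ to $\{\theta_1<z\}$ and to $\{\theta_1>z\}$, intersecting the rectangles with these half-spaces. Apply the case $(d-1,r)$ to the projection on the other coordinates of the restriction to $\{\theta_1\ge z\}$, and take products of its rectangles with $[z,\infty)$.

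If $x_1>z$, the orthant $\{\theta\ge x\}$ lies in $\{\theta_1>z\}$. If $x_1\le z$, it is the disjoint union of its part in $\{\theta_1<z\}$ and the product of $[z,\infty)$ with an orthant of dimension $d-1$. Therefore

$$N_{d,r}\le2N_{d,r-1}+N_{d-1,r},\qquad E_{d,r}\le E_{d,r-1}+E_{d-1,r}.$$

These recursions give $N_{d,r}\le2^r(r+1)^d$ and $E_{d,r}\le\eta(r+1)^{d-1}$. $\square$

A uniform bound is not enough where $S_\nu$ is small. The next lemma supplements it with relative error bounds on a partition adapted to $S_\nu$.

**Lemma 2.3.** *Let $\nu$ be a measure on $[0,\infty)^d$ of mass at most one, and suppose that $S=S_\nu\ge b\ge0$ on $[0,1)^d$. Let $m\ge1$ be an integer and $\kappa=2^{m(d-1)}$. There exist*

- *a family $\mathcal R$ of at most $Cm^{d+2}\kappa$ rectangles in $[0,\infty)^d$,*
- *a partition of $[0,1)^d$ into at most $Cm\kappa$ dyadic cubes, and*
- *a function $0\le e\le Cm^{d-1}$, constant on each of these cubes,*

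*such that $|S_{\nu'}-S|\le e$ on $[0,1)^d$ for every nonnegative $\nu'$ with $\nu'(R)=\nu(R)$ for all $R\in\mathcal R$. Moreover,*

$$\int_{[0,1)^d}\min(e,e^2/S)\le Cm^{2d}\kappa^{-2}\min\big\{2^{m(d-2)},\,b^{-(d-2)/(d-1)}\big\}. \tag{2.7}$$

*Here $C$ depends only on $d$, and the term involving $b$ is omitted if $b=0$.*

**Proof of Lemma 2.3:**

*The partition.* A dyadic cube $[p,q)$ has level $i$ if its side is $2^{-i}$. Call it *steep* if

$$S(p)>\max\{2S(q),1/\kappa\}.$$

We count steep cubes along diagonals, as is done for monotone functions in [6]. The cubes of level $i$ form at most $d2^{i(d-1)}$ chains in the direction $(1,\dots,1)$, in which the upper corner of each cube is the lower corner of the next. At the $j$th steep cube of a chain, $1/\kappa<S(p)\le2^{1-j}$. So a chain has at most $m(d-1)$ steep cubes.

Starting from the unit cube, split every steep cube of level less than $m$ into its $2^d$ children, and repeat. Call the cubes of the final partition *leaves*. There are at most $Cm2^{i(d-1)}$ leaves of level $i$, and their total volume is at most $Cm2^{-i}$. All steep leaves have level $m$.

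*The constraints.* Put $\Lambda=(md)^{d-1}$. Apply Lemma 2.2 to $\nu$ with $r=m(d-1)$. This bounds the error everywhere by $\Lambda/\kappa$.

For each leaf $[p,q)$ of level $i$ that is not steep, apply Lemma 2.2 also to the restriction of $\nu$ to $\{\theta\ge p\}$, with $r=(m-i)(d-1)$, and intersect the rectangles with that orthant. The restriction has mass $S(p)$. So the error on this leaf is at most $(\Lambda/\kappa)2^{i(d-1)}S(p)$.

Let $\mathcal R$ be the union of these families. The leaves of level $i$ contribute at most

$$Cm2^{i(d-1)}\cdot2^{(m-i)(d-1)}(md)^d\le C'm^{d+1}\kappa$$

rectangles, which gives the bound on $\#\mathcal R$. Define $e=\Lambda/\kappa$ on steep leaves, and

$$e=\frac\Lambda\kappa\min\{1,2^{i(d-1)}S(p)\}$$

on the other leaves.

*The integral.* On every leaf of level $i$,

$$\min(e,e^2/S)\le2\Lambda^2\kappa^{-2}\min\{2^{i(d-1)},1/b\}. \tag{2.8}$$

The bound with $1/b$ follows from $e\le\Lambda/\kappa$. For the other bound there are three cases.

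- If the leaf is steep, then $i=m$ and $e=\Lambda\kappa^{-2}2^{i(d-1)}$.
- If $S(p)\le1/\kappa$, then $e\le\Lambda\kappa^{-2}2^{i(d-1)}$.
- Otherwise $S\ge S(p)/2$ on the leaf, and $e^2\le\Lambda^2\kappa^{-2}2^{i(d-1)}S(p)$.

Multiplying (2.8) by the volume of the leaves, we bound the integral by

$$Cm^{2d-1}\kappa^{-2}\sum_{i=0}^m2^{-i}\min\{2^{i(d-1)},1/b\}.$$

Each summand is at most $2^{m(d-2)}$. It is also at most $b^{-(d-2)/(d-1)}$, because $\min(x,y)\le x^{1/(d-1)}y^{(d-2)/(d-1)}$. $\square$

#### 2.3.2 Densities on $[0,1]^d$

Let $\mathcal B(b,M)$ be the set of $f\in\mathcal F$ that vanish outside $(0,1]^d$ and satisfy $b\le f\le M$ on it. Define

$$\rho_n(b)=\min\big\{r_n,\ n^{-1/3}b^{-(d-2)/(6d-6)}\big\},\qquad\rho_n(0)=r_n.$$

The bound $M$ is fixed, whereas $b$ may depend on $n$. No constant below depends on $b$.

**Theorem 2.2.** *There is $\gamma$ such that, for every $M$,*

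$$\sup_{0\le b\le1/2}\ \sup_{f_0\in\mathcal B(b,M)}\mathbb E_0\,\Pi\big(h(f,f_0)>\rho_n(b)L^\gamma\mid X^n\big)\to0 .$$

For fixed $b>0$ this is the cube root rate in every dimension. For $d\ge3$ the rate deteriorates as $b$ decreases, until $b=n^{-(d-1)/(2d-1)}$. The prior does not use $b$.

**Proof of Theorem 2.2:**

Write $f_0=f_P=S_\nu$, where $P$ is carried by $(0,1]^d$ and $\nu$ has mass at most $M$. Put

$$V=\min\{n^{(d-2)/(2d-1)},\,b^{-(d-2)/(d-1)}\},$$

so that $n\rho_n(b)^2=(nV)^{1/3}$. Choose $m$ with $\kappa\asymp(nV)^{1/3}$, and apply Lemma 2.3 to $\nu/M$. Then $m\lesssim L$. If $V$ equals the first term in its definition, then $2^{m(d-2)}\asymp V$. So in either case the minimum in (2.7) is $\lesssim V$.

Apply Richter's theorem to the functions $\mathbb 1_R(\theta)/|\theta|$, $R\in\mathcal R$, with $E=(0,1]^d$. It gives a probability $P'$ with $\lesssim L^{d+2}\kappa$ atoms. By (2.6) and (2.7), $h^2(f_0,f_{P'})\lesssim L^{2d}\kappa^{-2}V$. Hence $T_n\lesssim L^{2d}(nV)^{1/3}$.

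All the classes $\mathcal B(b,M)$ lie in one class $\mathcal F(1/2,W)$, so Theorem 2.1 concludes the proof. $\square$

#### 2.3.3 Densities on $(0,\infty)^d$

We now allow $f_0$ to be unbounded and to have unbounded support. We also treat the maximum likelihood estimator, which requires an entropy bound for the whole of $\mathcal F$.

**Theorem 2.3.** *There is $\gamma$ such that, for all $a,W>0$ and uniformly over $f_0\in\mathcal F(a,W)$,*

$$\mathbb E_0\,\Pi\big(h(f,f_0)>r_nL^\gamma\mid X^n\big)\to0\qquad\text{and}\qquad\mathbb P_0\big(h(\tilde f_n,f_0)>r_nL^\gamma\big)\to0,$$

*where $\tilde f_n$ is either the posterior mean or a maximum likelihood estimator over $\mathcal F$.*

**Proof of Theorem 2.3:**

*Rescaling.* The set $B$ is the union of $(2J)^d$ boxes $[p,2p)$, where the coordinates of $p$ are powers of two. Take any $f=f_P\in\mathcal F$. On such a box, put $y_j=x_j/p_j-1$ and $S(y)=|p|f(x)$. Then $S=S_\nu$, where $\nu$ is the image of $|p||\theta|^{-1}\mathbb 1\{\theta\ge p\}\,dP(\theta)$. This measure has mass at most one. If $e$ is rescaled in the same way as $f$, the integral in (2.7) is unchanged.

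Apply Lemma 2.3 on each box, with $b=0$ and a common $m\lesssim L$. Note that $\kappa^{-2}2^{m(d-2)}=2^{-md}$. By Richter's theorem we can match all the resulting constraints, together with the value of $F(B)$. We obtain a probability $P'$ with

$$k\lesssim L^{2d+2}2^{m(d-1)} \tag{2.9}$$

atoms, and a step function $e$ on $B$ whose number of pieces obeys the same bound, such that

$$|f_{P'}-f|\le e\ \text{ on }B,\qquad\int_B\min(e,e^2/f)\lesssim L^{3d}2^{-md}. \tag{2.10}$$

*Approximation.* Take $f=f_0$ and $2^m\asymp n^{1/(2d-1)}$. The set $B^c$ contributes at most $2Wn^{-2}$ to $h^2(f_0,f_{P'})$. By (2.6), (2.9) and (2.10),

$$T_n\lesssim L^{3d}n^{(d-1)/(2d-1)}=L^{3d}nr_n^2. \tag{2.11}$$

*Entropy.* We claim that

$$\log N(u,\mathcal F)\lesssim L^\gamma u^{-2(d-1)/d},\qquad n^{-2}\le u\le1. \tag{2.12}$$

Let $m$ be the least integer with $L^{3d}2^{-md}\le c'u^2$, for a small constant $c'$. Then $m\lesssim L$, and $k\le n^5$ for large $n$.

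Given $f\in\mathcal F$, construct $P'$ and $e$ as above. Enclose $f_{P'}$ in a bracket $[g_-,g_+]$ from (2.5). Round $e$ up to a function $\bar e$ whose values are multiples of $n^{-8}2^{-Jd}$. On $B$,

$$(g_--\bar e)_+\le f\le g_++\bar e .$$

Both ends are within $2e+\Delta$ of $f$, where $\Delta=g_+-g_-+n^{-8}2^{-Jd}$. By (2.6), the squared Hellinger width of this bracket is at most a constant times

$$\int_B\{\min(e,e^2/f)+\Delta\}\lesssim c'u^2+n^{-8}.$$

After adding the bracket for $F(B^c)$, the width is at most $u$ if $c'$ is small and $n$ is large.

Each piece of $\bar e$ is one of at most $n^C$ boxes and carries one of at most $n^C$ values. The logarithm of the number of brackets is therefore at most $CL$ times the bound in (2.9). This proves (2.12).

*Conclusion.* By (2.12), the left side of (2.3) for $\mathcal G=\mathcal F$ is $\lesssim L^\gamma\epsilon^{1/d}$. Since $r_n^{1/d}=\sqrt n\,r_n^2$, condition (2.3) holds for $\epsilon=r_nL^{\gamma'}$ when $\gamma'=\gamma'(d)$ is large. A maximum likelihood estimator has $R_n(\hat f_n)\ge1$, so (2.4) gives its rate.

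If moreover $2\gamma'>3d+2$, then (2.4), (2.11) and Lemma 2.1 show that

$$\Pi\big(h(f,f_0)\ge2\epsilon\mid X^n\big)\le e^{-c_1n\epsilon^2/2}$$

with probability tending to one. The statement for the posterior mean follows because $h^2(\cdot,f_0)$ is convex and bounded by $2$. $\square$

## 3 Optimality of the rates

Put $s(x)=1-x_1-\dots-x_d$. If $\nu$ has density $v(s(\theta))$ on the simplex $\{\theta>0,\ s(\theta)>0\}$, integration over the slices $\{s=r\}$ gives

$$S_\nu(x)=\frac1{(d-1)!}\int_0^1(s(x)-r)_+^{d-1}v(r)\,dr. \tag{3.1}$$

For a cube $Q$ with lower corner $p$ and side $t$, let

$$\varphi_Q(x)=\mathbb 1_Q(x)\prod_{j=1}^d\sin\frac{2\pi(x_j-p_j)}t .$$

Then $\int\varphi_Q=0$ and $\int\varphi_Q^2=(t/2)^d$. Moreover, $(t/2\pi)^d\varphi_Q=S_{\mu_Q}$, where $\mu_Q$ is the signed measure with density $\mathbb 1_Q(\theta)\prod_j\{-\cos(2\pi(\theta_j-p_j)/t)\}$. This density is bounded by one in absolute value.

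### 3.1 Lower bounds for all estimators

**Theorem 3.1.** *There are positive constants $M_d$ and $c$, depending only on $d$, with the following properties.*

*(a) For large $n$, every $b\in[0,1/2]$ and every estimator $\tilde f_n$,*

$$\sup_{f_0\in\mathcal B(b,M_d)}\mathbb P_0\big(h(\tilde f_n,f_0)\ge c\rho_n(b)\big)\ge c .$$

*(b) For every sequence of estimators $(\tilde f_n)$ there is a density $f_0\in\mathcal B(0,M_d)$, not depending on $n$, such that almost surely*

$$h(\tilde f_n,f_0)\ge c\,r_nL^{-2}\qquad\text{for all large }n.$$

Part (a) shows that Theorems 2.2 and 2.3 are optimal up to logarithms. Part (b) is needed because (1.2) concerns a fixed density. Its proof places random signs at all scales at once, as in the individual lower bounds of Antos, Györfi and Kohler [2].

**Proof of Theorem 3.1:**

Fix $l_0$ with $2d\,2^{-l_0}\le1/2$, and nonnegative weights $(w_l)_{l\ge l_0}$ with sum one. In (3.1) take

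$$v=\sum_{l\ge l_0}w_l2^l\,\mathbb 1_{(d2^{-l},\,2d2^{-l}]}.$$

Then $\int v=d$, so $S_\nu\lesssim s_+^{d-1}$. As $v$ vanishes beyond $1/2$, we also have $Z:=\int S_\nu=\int|\theta|\,d\nu\asymp1$.

Let $\mathcal Q_l$ be the family of cubes $2^{-l}(z+(0,1)^d)$, where $z$ has nonnegative integer coordinates with sum $2^l-2d$. It has $\asymp2^{l(d-1)}$ members. On each of them $d2^{-l}<s<2d2^{-l}$. Hence all the cubes, over all $l$, are disjoint, and $\nu$ has density $w_l2^l$ on those of $\mathcal Q_l$.

Take any disjoint family of cubes $Q$, each contained in a member of some $\mathcal Q_{l(Q)}$, and signs $\omega_Q=\pm1$. The measure

$$\nu_\omega=\nu+\sum_Q\omega_Q\,w_{l(Q)}2^{l(Q)}\mu_Q$$

lies between $0$ and $2\nu$, and $\int S_{\nu_\omega}=Z$. Thus $f_\omega=S_{\nu_\omega}/Z$ belongs to $\mathcal F$ and satisfies $f_\omega\lesssim s_+^{d-1}$. The sign $\omega_Q$ affects $f_\omega$ only on $Q$.

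*Part (a).* Put $b'=\max\{b,n^{-(d-1)/(2d-1)}\}$. Choose $l\ge l_0$ such that $\sigma=2^{-l}$ satisfies $\sigma^{d-1}\asymp b'$, and set $w_l=1$. Since $n\sigma^{2d-1}\gtrsim1$, there is a dyadic $t\le\sigma$ with $t^{3d}\asymp\sigma^{d+1}/n$. Divide the members of $\mathcal Q_l$ into cubes $Q$ of side $t$. Their number is

$$N\asymp\sigma t^{-d}\asymp n^{1/3}\sigma^{-(d-2)/3}\asymp n\rho_n(b)^2 .$$

The densities $g_\omega=b'\mathbb 1_{(0,1]^d}+(1-b')f_\omega$ lie in $\mathcal B(b,M_d)$ for a suitable $M_d$, and are $\asymp\sigma^{d-1}$ on each $Q$. Changing one sign therefore gives a squared Hellinger distance of order

$$t^d(t^d/\sigma)^2\sigma^{1-d}\asymp1/n .$$

Let $\tilde\omega_Q$ be the sign for which $g_\omega$ is closer to $\tilde f_n$ in Hellinger distance on $Q$. By the triangle inequality,

$$h^2(\tilde f_n,g_\omega)\gtrsim n^{-1}\#\{Q:\tilde\omega_Q\ne\omega_Q\}.$$

The sample distributions of neighbouring sign vectors have Hellinger affinity bounded away from zero. Assouad's lemma [17, Theorem 2.12] then gives an $\omega$ for which the expected number of wrong signs is at least $c'N$. This number never exceeds $N$, so it is at least $c'N/2$ with probability at least $c'/2$.

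*Part (b).* Take $w_l$ proportional to $l^{-2}$, and use all the cubes of $\bigcup_l\mathcal Q_l$. Draw the signs independently and uniformly, and then draw an infinite sample from $f_\omega$.

A member of $\mathcal Q_l$ has probability at most $C_0t^{2d-1}$, where $t=2^{-l}$. Given $n$, take the least $l\ge l_0$ with $nC_0t^{2d-1}\le1/4$, and put $N=\#\mathcal Q_l$. Then

$$t\asymp n^{-1/(2d-1)},\qquad N\asymp t^{1-d},\qquad w_l\asymp L^{-2}.$$

The number of the first $n$ observations falling in these cubes is binomial with mean at most $N/4$. So at least $N/2$ of the cubes are empty, except with probability at most $e^{-c'N}$.

The likelihood does not involve the signs of the empty cubes. Given $X^n$, these signs are therefore still independent and uniform. On each $Q\in\mathcal Q_l$, the two possible forms of $f_\omega$ are at squared Hellinger distance

$$\gtrsim t^d(w_lt^{d-1})^2/t^{d-1}=w_l^2t^{2d-1}.$$

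For at least one of the two signs, the squared error of $\tilde f_n$ on $Q$ is at least a quarter of that distance. By Hoeffding's inequality, this happens on at least $N/8$ empty cubes, except with probability at most $e^{-c'N}$. In that case

$$h^2(\tilde f_n,f_\omega)\gtrsim w_l^2t^d\asymp r_n^2L^{-4}.$$

The exceptional probabilities are summable in $n$. By the Borel-Cantelli lemma and Fubini's theorem, $f_0=f_\omega$ has the required property for almost every $\omega$. $\square$

Since $d/(4d-2)<1/3$ exactly when $d>2$, Theorems 2.3 and 3.1(b) give the following.

**Corollary 3.1.** *Statement (1.2) holds for every bounded, compactly supported $f_0\in\mathcal F$ when $d=2$. For each $d\ge3$ there is a bounded $f_0\in\mathcal F$ on the unit cube at which it fails, whatever the power of the logarithm.*

### 3.2 An explicit family

The posterior is already slow at some elementary densities. For $\beta\ge d-1$, let $f_\beta$ be the Dirichlet density proportional to $(1-x_1-\dots-x_d)_+^\beta$. It has the form $S_{\nu_\beta}$, and so belongs to $\mathcal F$. For $\beta>d-1$, take $v(r)$ proportional to $r^{\beta-d}$ in (3.1). For $\beta=d-1$, take $\nu_\beta$ uniform on the face $\{s=0\}$ of the simplex.

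**Theorem 3.2.** *Let $f_0=f_\beta$ with $\beta\ge d-1$, and put*

$$\zeta=\min\Big\{\frac13,\ \frac{\beta+1}{2(\beta+d)}\Big\}.$$

*Then, for some $\gamma$,*

$$\mathbb E_0\,\Pi\big(n^{-\zeta}L^{-\gamma}\le h(f,f_0)\le n^{-\zeta}L^\gamma\mid X^n\big)\to1 .$$

The worst exponent is thus attained at $\beta=d-1$, and the cube root rate holds exactly when $\beta\ge2d-3$. For instance, the exponent is $3/10$ at the density proportional to $(1-x_1-x_2-x_3)_+^2$.

**Proof of Theorem 3.2:**

Put $\xi=\min\{1,(\beta+1)/(2d-2)\}$, so that $\zeta=\xi/(2\xi+1)$. We show that

$$k^{-\xi}\lesssim A_k(f_\beta)\lesssim k^{-\xi}(\log2k)^\gamma. \tag{3.2}$$

This gives $k_n\lesssim L^\gamma n^{1/(2\xi+1)}$, and both inequalities then follow from Theorem 2.1.

*Upper bound in (3.2).* Let $t=2^{-m}$. Starting from the unit cube, split a dyadic cube $[p,q)$ of side $\sigma>t$ whenever $0<s(p)\le2d\sigma$. There are $\lesssim\sigma^{1-d}$ leaves of side $\sigma$. Each has $s(p)\le4d\sigma$, and hence $\nu_\beta\{\theta\ge p\}\lesssim\sigma^\beta$.

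For each leaf, apply Lemma 2.2 to the restriction of $\nu_\beta$ to $\{\theta\ge p\}$, with $2^r=(\sigma/t)^{d-1}$. Richter's theorem gives a mixture $f$ on the unit cube, with $\lesssim m^{d+1}t^{1-d}$ atoms, that matches all the constraints. On a leaf of side $\sigma$,

$$|f-f_\beta|\lesssim m^{d-1}\sigma^\beta(t/\sigma)^{d-1}.$$

The error is zero if $s(p)\le0$. If $s(p)>2d\sigma$, then $f_\beta\gtrsim\sigma^\beta$ on the leaf. In the remaining case $\sigma=t$. By (2.6), summing over dyadic $\sigma\in[t,1]$,

$$h^2(f,f_\beta)\lesssim m^{2d-2}\sum_\sigma\sigma^{\beta+1}(t/\sigma)^{2d-2}\lesssim m^{2d-1}(t^{\beta+1}+t^{2d-2}).$$

This is the required bound.

*Lower bound in (3.2).* We test on cubes that contain no atom, in the manner of Roth [13]. By Fubini's theorem, for a cube $Q\subset(0,\infty)^d$ with lower corner $p$ and side $t$,

$$\int\varphi_QS_\nu=\Big(\frac t{2\pi}\Big)^d\int_Q\prod_j\Big(1-\cos\frac{2\pi(\theta_j-p_j)}t\Big)d\nu(\theta).$$

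Let $f$ be a mixture with at most $k$ atoms, and let $Q'$ be the cube concentric with $Q$ and of half its side. If $Q$ contains none of the atoms, then

$$\int_Q|f-f_\beta|\gtrsim t^d\nu_\beta(Q'). \tag{3.3}$$

Choose $2k$ disjoint cubes of side $t\asymp k^{-1/(d-1)}$ centred on the face $\{s=0\}$. At least $k$ contain no atom. For each of them, $\nu_\beta(Q')\asymp t^\beta$ and $\int_Qf_\beta\lesssim t^{\beta+d}$. Write $h_Q^2=\int_Q(\sqrt f-\sqrt{f_\beta})^2$. Since

$$\int_Q|f-f_\beta|\le h_Q^2+2h_Q\Big(\int_Qf_\beta\Big)^{1/2},$$

(3.3) forces $h_Q^2\gtrsim t^{\beta+d}$. Summing gives $h^2(f,f_\beta)\gtrsim k^{-(\beta+1)/(d-1)}$, which suffices when $\beta\le2d-3$.

If $\beta>2d-3$, then $\beta>d-1$, and $\nu_\beta$ has a density bounded below on a fixed cube inside the simplex. Choose there $2k$ disjoint cubes of volume $\asymp1/k$. Now (3.3) gives $2h(f,f_\beta)\ge\|f-f_\beta\|_1\gtrsim1/k$. $\square$

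## A Proof of Lemma 2.1

Choose $P'$ with $k\le T_n$ atoms such that $\eta=h(f_0,f_{P'})$ satisfies $n\eta^2\le2T_n$. Put $\eta_1^2=\eta^2+n^{-2}$. Any density $f$ satisfies

$$F(B^c)\le2h^2(f,f_0)+2Wn^{-2}. \tag{A.1}$$

*Modification of $P'$.* A uniform component whose atom lies outside $[2^{-J},2^{J+1}]^d$ gives at least half of its mass to $B^c$. By (A.1), such atoms have total weight $\lesssim\eta_1^2$. Move them to $\theta^*=(2^J,\dots,2^J)$. Then mix the result, with weight $n^{-2}$, with the uniform distribution on $\theta^*$ and the remaining atoms.

We obtain $P''=\sum_{j=1}^{k'}w_j\delta_{\theta_j}$, with $k'\le k+1$ and $w_j\ge n^{-4}$. Its density $g=f_{P''}$ satisfies $h^2(g,f_0)\lesssim\eta_1^2$. Because of the atom at $\theta^*$, we also have $f_0/g\le n^44^{Jd}\le n^C$ on $B$.

*The likelihood of $g$.* For $0\le z\le n^C$,

$$z\log z-z+1\lesssim L(\sqrt z-1)^2,\qquad z\log^2z\lesssim L^2(\sqrt z-1)^2 .$$

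Apply these inequalities with $z=f_0/g$ on $B$, and apply (A.1) to $g$. The variables $Y_i=\mathbb 1_B(X_i)\log(f_0/g)(X_i)$ then satisfy

$$\mathbb E_0Y_i\lesssim L\eta_1^2,\qquad\mathbb E_0Y_i^2\lesssim L^2\eta_1^2 .$$

Since $n\eta_1^2\lesssim T_n$, Chebyshev's inequality gives

$$\mathbb P_0\big(R_n(g)<e^{-L^2T_n}\big)\lesssim L^{-2}+n^{-1}. \tag{A.2}$$

*Prior mass.* By the assumption on $H$, each box $[\theta_j,(1+n^{-2})\theta_j]$ has $H$-measure at least $n^{-C}$. As $H$ has no atoms, we can choose disjoint subsets $U_j$ of these boxes, each of $H$-measure $n^{-C}/k'$. Set

$$\mathcal W=\{P:\ P(U_j)\ge(1-n^{-2})w_j\text{ for all }j\}.$$

For $P\in\mathcal W$ we have $f_P\ge(1-n^{-2})(1+n^{-2})^{-d}g$ everywhere. So $R_n(f_P)\ge R_n(g)/2$ for large $n$.

Under the Dirichlet process, restrict each $P(U_j)$ to $[(1-n^{-2})w_j,(1-n^{-2}/2)w_j]$. The remaining mass then lies in $[n^{-2}/2,n^{-2}]$. This region has volume at least $(n^{-6}/2)^{k'}$. Since $1/\Gamma(x)\ge x$ on $(0,1]$, the Dirichlet density on it is at least $n^{-C'k'}$.

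Under the finite mixture prior, take $K=k'$ and place the $j$th atom in $U_j$. Restrict the $j$th weight to $[(1-n^{-2})w_j,w_j]$ for $j<k'$, which makes the last weight at least $w_{k'}$.

In both cases $\Pi(\mathcal W)\ge e^{-C''k'L}\ge e^{-2C''LT_n}$. Together with (A.2), this gives

$$D_n\ge\tfrac12\,\Pi(\mathcal W)R_n(g)\ge e^{-2L^2T_n}$$

with probability tending to one, uniformly over $\mathcal F(a,W)$. $\square$

## References

[1] Aistleitner, C., Bilyk, D. and Nikolov, A. (2018). Tusnády's problem, the transference principle, and non-uniform QMC sampling. In *Monte Carlo and Quasi-Monte Carlo Methods*. Springer.

[2] Antos, A., Györfi, L. and Kohler, M. (2000). Lower bounds on the rate of convergence of nonparametric regression estimates. *J. Statist. Plann. Inference* **83**, 91-100.

[3] Bentley, J. L. (1980). Multidimensional divide-and-conquer. *Comm. ACM* **23**, 214-229.

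[4] Biau, G. and Devroye, L. (2003). On the risk of estimates for block decreasing densities. *J. Multivariate Anal.* **86**, 143-165.

[5] Blei, R., Gao, F. and Li, W. V. (2007). Metric entropy of high dimensional distributions. *Proc. Amer. Math. Soc.* **135**, 4009-4018.

[6] Gao, F. and Wellner, J. A. (2007). Entropy estimate for high-dimensional monotonic functions. *J. Multivariate Anal.* **98**, 1751-1764.

[7] Gao, F. and Wellner, J. A. (2013). Global rates of convergence of the MLE for multivariate interval censoring. *Electron. J. Stat.* **7**, 364-380.

[8] Ghosal, S. and van der Vaart, A. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**, 1233-1263.

[9] Khazaei, S., Rousseau, J. and Balabdaoui, F. (2011). Nonparametric Bayesian estimation of densities under monotonicity constraint. Preprint.

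[10] Kim, A. K. H., Kur, G. and Guntuboyina, A. (2024). Convergence rates for estimating multivariate scale mixtures of uniform densities. arXiv:2410.10251.

[11] Pavlides, M. G. and Wellner, J. A. (2012). Nonparametric estimation of multivariate scale mixtures of uniform densities. *J. Multivariate Anal.* **107**, 71-89.

[12] Richter, H. (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Bl. Dtsch. Ges. Versicherungsmath.* **3**, 147-162.

[13] Roth, K. F. (1954). On irregularities of distribution. *Mathematika* **1**, 73-79.

[14] Salomond, J.-B. (2014). Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. *Electron. J. Stat.* **8**, 1380-1404.

[15] Shen, W., Tokdar, S. T. and Ghosal, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100**, 623-640.

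[16] Shen, X. and Wasserman, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29**, 687-714.

[17] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[18] Wang, K. and Ghosal, S. (2023). Bayesian inference for multivariate monotone densities. arXiv:2306.05202.

[19] Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339-362.
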